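\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\her}{{\mathsf H}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The Complexity of Policy Optimization in Robust Control: Universality and Tight Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The static output-feedback $\Hinf$ cost is weakly convex, and the subgradient method finds an $\epsilon$-stationary gain in $\mathcal O(\epsilon^{-4})$ iterations. This paper asks whether the control structure permits a better dimension-free rate, and shows that it does not. We prove that $\Hinf$ landscapes are \emph{universal}: after auxiliary entries of the gain are minimized out, they reproduce every Lipschitz weakly convex function on a ball, with arbitrary accuracy and only a constant-factor loss in the problem parameters. The plant can also be chosen so that its exact values and subgradients reveal nothing beyond those of the function. It follows that every deterministic first-order method needs $\Omega(\epsilon^{-4})$ queries, so the subgradient method is optimal. We also prove that computing a nearly stationary gain is CLS-hard, even when the model and a stabilizing gain are given.
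\end{abstract}

\section{Introduction}

Fixed-structure $\Hinf$ controllers are usually designed by local search over the gain \cite{apkarian,hifoo}. The objective is nonsmooth and nonconvex, and finite-time guarantees for such methods are recent \cite{guo22,guo23}. Watanabe, Liao, and Zheng \cite{wlz} proved that the static output-feedback cost is weakly convex on convex subsets of its sublevel sets. Using the analysis of \cite{davis}, they obtained an $\mathcal O(\epsilon^{-4})$ rate for the subgradient method, assuming that the cost stays bounded along the run. Their work poses two questions: what further structure the landscape has, and which simple algorithms can exploit it.

Later results concern convexifiable cases, namely state feedback \cite{wang} and full-order dynamic feedback \cite{soleymani}. For static output feedback, stabilization is NP-hard \cite{blondel,lofberg}, but this says nothing about local search from a stabilizing gain. For general weakly convex functions, Li and Pan \cite{lipan} proved that deterministic methods need $\Omega(\epsilon^{-4})$ queries. Their bound does not apply to $\Hinf$ costs, which form a much smaller class. An $\Hinf$ cost is semialgebraic, its gradient has rank at most two wherever it exists, and it obeys a maximum principle (Remark~\ref{rem:obstruction}). In addition, the plant is analytic in the frequency, so one exact evaluation typically depends on the whole model.

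We show that none of these properties improves the worst-case complexity. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Universality.} Every Lipschitz weakly convex function on a ball is, up to arbitrarily small error, a partial minimum of an $\Hinf$ cost. Nearly stationary gains yield nearly stationary points of the function, and every deterministic $\Hinf$ algorithm can be simulated query by query. All constants are independent of the dimension (Theorem~\ref{thm:universal}).
\item \textbf{Optimality of the subgradient method.} For Lipschitz constant $L$, weak convexity constant $m$, and initial gap $\Delta\le L^2/m$, the deterministic query complexity is $\Theta(mL^2\Delta/\epsilon^4)$. The lower bound holds for an exact oracle under the plant assumptions of \cite{wlz}. The upper bound needs no assumption on the iterates (Theorem~\ref{thm:oracle}).
\item \textbf{Hardness with a known model.} Computing a nearly stationary gain is hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, the class that captures gradient descent \cite{cls} (Theorem~\ref{thm:cls}).
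\end{enumerate}

Several ingredients come from earlier work. Our lifting uses the conjugate representation of a concave term \cite{toland}. Placing different constraints at different frequencies is familiar from hardness proofs such as \cite{lofberg}. Resisting oracles and zero-chains are due to \cite{nemirovski,carmon}, and the exponent $4$ for abstract weakly convex functions is due to \cite{lipan}. The new steps are a dimension-free lifting that uses only rank-one pieces, and an exact interpolation result for plants with positive definite weights.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:universal} proves universality, Section~\ref{sec:complexity} derives the complexity results, and Section~\ref{sec:conclusion} concludes. Three longer proofs are in the appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{$\Hinf$ optimization with static output feedback}

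We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for its supremum over the unit circle. Distances between gains, Lipschitz constants, and weak convexity refer to the Frobenius norm. A function is $m$-weakly convex if adding $\frac m2\|\cdot\|_F^2$ makes it convex. The Clarke subdifferential is denoted by $\partial$.

Consider the plant
\[
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t,
\]
with policy $u_t=Ky_t$ and weights $Q,R$. Let $\cK$ be the set of $K$ for which $A+BKC$ is Schur stable.

\begin{assumption}\label{ass}
We have $Q\succ0$ and $R\succ0$, the matrices $B_w$ and $C$ have full row rank, and $\cK\ne\emptyset$.
\end{assumption}

This is the setting of \cite{wlz}, and we call such plants \emph{admissible}. The cost of $K\in\cK$ is $J(K)=\|\bT_K\|_\infty$, where
\[
\bT_K(z)=\begin{bmatrix}Q^{1/2}\\R^{1/2}KC\end{bmatrix}(zI-A-BKC)^{-1}B_w .
\]
We call $\|\bT_K(z)\|$ the \emph{amplification} at $z$. Put $J^\star=\min_{\cK}J$ and $\cK_\nu=\{K\in\cK\mid J(K)\le\nu\}$. Each $\cK_\nu$ is compact, and there are constants for which $J$ is Lipschitz and weakly convex on all its convex subsets \cite[Lem.~1, Th.~1]{wlz}.

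When $A$ is Schur stable, we use the open-loop form
\begin{equation}\label{eq:lft}
\bT_K=\bP_{zw}+\bP_{zu}\bS_K\bP_{yw},\quad \bS_K=K(I-\bP_{yu}K)^{-1},
\end{equation}
and the two balls
\[
\cU=\{K\mid\|K\|\le1500\},\qquad \cV=\{K\mid\|K\|\le150\}.
\]

\begin{lemma}\label{lem:basic}
Let $A$ be Schur stable and $\|\bP_{yu}\|_\infty\le\kappa\le1/3000$. Put $\beta=\|\bP_{zu}\|_\infty\|\bP_{yw}\|_\infty$. Then $\cU\subset\cK$, and $J$ is $4\beta$-Lipschitz and $16\kappa\beta$-weakly convex on $\cU$.
\end{lemma}

\begin{proof}
On $\cU$ the loop gain is at most $1/2$. This gives stability, and it bounds the first two derivatives of $K\mapsto\bS_K(z)$ by $4$ and $16\kappa$. The cost is the supremum of $\mathrm{Re}(v^\her\bT_K(z)w)$ over $|z|=1$ and unit vectors $v,w$.
\end{proof}

\subsection{Problem statement}

Let $\mathcal P(L,m,\Delta)$ be the class of admissible plants, of any dimensions, together with a gain $K_0\in\cK$ such that:
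\begin{itemize}
\item $J(K_0)-J^\star\le\Delta$;
\item $J$ is $L$-Lipschitz and $m$-weakly convex on every convex subset of $\cK_\nu$, where $\nu=J(K_0)+3L^2/m$.
\end{itemize}
Every admissible plant, with any $K_0\in\cK$, lies in such a class with $\Delta=L^2/m$. To see this, take the constants on $\cK_{J(K_0)+3\Delta}$ and enlarge one of them.

\begin{definition}
A gain $K$ is an \emph{$\epsilon$-solution} if $J(K)\le J(K_0)+L^2/m$ and some $\hat K\in\cK$ satisfies
\[
\|K-\hat K\|_F\le\epsilon/m,\qquad \dist(0,\partial J(\hat K))\le\epsilon .
\]
\end{definition}

A \emph{first-order oracle} returns the exact value $J(K)$ and one element of $\partial J(K)$, or reports that $K\notin\cK$. A deterministic algorithm knows $K_0,L,m,\Delta,\epsilon$ and chooses each query as an arbitrary function of the previous answers. It may query any gain. Its output counts as a query.

We study two questions. How much of weakly convex optimization is contained in $\Hinf$ optimization? How many queries, or how much computation, does a nearly stationary gain require?

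\section{Universality of the $\Hinf$ Landscape}\label{sec:universal}

\subsection{Main result}

Let $\cF_d$ be the class of $1$-weakly convex functions $f:\RR^d\to\RR$ with $f(0)=0$ and $\|g\|\le1+\|\xi\|$ for all $g\in\partial f(\xi)$. We minimize $f$ over the unit ball $\mathbb B$, whose normal cone is $\mathcal N$. A point $\xi\in\mathbb B$ is \emph{$\epsilon$-stationary} if $\dist(0,\partial f(\xi)+\mathcal N(\xi))\le\epsilon$. Up to scaling and an additive constant, every Lipschitz weakly convex function on a ball extends to a member of $\cF_d$.

\begin{remark}[Auxiliary variables are necessary]\label{rem:obstruction}
Let $y$ be the complex amplitude of the measurement under a worst-case sinusoidal disturbance for $K$. If $Zy=0$, the same sinusoidal trajectory occurs under $K+Z$, so $J(K+Z)\ge J(K)$ whenever $K+Z\in\cK$. With three or more outputs, a real $Z\ne0$ of this kind exists. The maximum of $J$ over a ball in $\cK$ is then attained on the boundary. In particular, no constant minus $\|K\|_F^2$ is a uniform limit of such costs on a ball around $0$. \hfill$\square$
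\end{remark}

We therefore use gains of size $(d+2)\times(d+2)$, partitioned as
\begin{equation}\label{eq:K}
K=\begin{bmatrix}\tau_1&\tau_2&\xi^\tr\\ \vartheta&\tau_3&r^\tr\\ k&k'&D\end{bmatrix},\qquad D\in\RR^{d\times d}.
\end{equation}
The block $\xi=\xi(K)$ carries the variable of $f$. Put $\gamma_0=10^4$.

\begin{theorem}[Universality]\label{thm:universal}
There are absolute constants $\kappa>0$ and $C_\star\ge5$ with the following property. For every $d$, every $f\in\cF_d$, and every $\epsilon\in(0,1/C_\star]$, there is an admissible plant with nilpotent $A$ such that:
\begin{enumerate}
\item The four matrices $\bP$ in \eqref{eq:lft} have norm at most $C_\star$. The cost is $C_\star$-Lipschitz and $1$-weakly convex on $\cV$, and $\cK_{J(0)+3}\subset\{\|K\|\le130\}$.
\item For every $\xi\in\mathbb B$,
\[
\Big|\min_{K\in\cK,\ \xi(K)=\xi}J(K)-\gamma_0-\tfrac{\kappa^2}{4}f(\xi)\Big|\le\epsilon^2 .
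\]
Moreover, $J(0)-J^\star\le2\epsilon^2-\frac{\kappa^2}4\inf f$.
\item If $K\in\cK_{J(0)+3}$ and $\dist(0,\partial J(K))\le\epsilon$, then $\xi(K)$ is within $4\epsilon$ of a $C_\star\epsilon$-stationary point of $f$.
\end{enumerate}
Furthermore, fix $d$, $\epsilon$, a horizon $T$, and a deterministic algorithm $\mathcal A$ for gains of this size. There is a deterministic first-order algorithm $\mathcal A'$ for $\cF_d$ with the following property. For every $f$ and every oracle for $f$, the plant above and its oracle can be chosen so that the queries $K_t$ of $\mathcal A$ and $\xi_t$ of $\mathcal A'$ satisfy $\xi_t=\xi(K_t)$ whenever $t\le T$ and $K_t\in\cV$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first lift $f$ to a function of $K$ and then realize the lift by a plant. Unless stated otherwise, $\mathcal O(\cdot)$ hides absolute constants.

\subsection{A lifting with rank-one pieces}

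Let $\Pi=\mathrm{diag}(0,0,I_d)$, and define
\[
S^0_K=K,\qquad S^1_K=K(I-\kappa\Pi K)^{-1}.
\]
The first column of $S_K^1$ has top entry $\tau_1+\kappa\xi^\tr c$ and bottom block $c$, where $c=(I-\kappa D)^{-1}k$. This product $\xi^\tr c$ will be our only source of nonconvexity. Define the convex functions
\begin{align*}
h(\xi)&=\kappa^2\big(f(\xi)+\tfrac12\|\xi\|^2\big)+\dist(\xi,\mathbb B),\\
\chi(c)&=\max_{w\in\mathbb B}\big(w^\tr c-\tfrac12\|w\|^2\big),\\
\Omega&=\max\Big\{|\vartheta|,\ \max_{w,w'\in\mathbb B}\big(r^\tr w'+w^\tr k'+w^\tr Dw'\big)\Big\}.
\end{align*}
The lift is $F=\max\{g_1,g_2,g_3,g_4\}$, where
\begin{align*}
g_1&=\tau_1+\tau_2+h(\xi),& g_2&=-\tau_1-\kappa\xi^\tr c+\chi(c),\\
g_3&=-\tau_2-\tau_3,& g_4&=\tau_3+\Omega .
\end{align*}
Each $g_i$ is a supremum of \emph{pieces} $b+v^\tr S^\iota_Ky$, with \emph{type} $\iota=1$ for $g_2$ and $\iota=0$ otherwise. The pairs $(v,y)$ are
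\begin{equation}\label{eq:pieces}
\begin{aligned}
g_1:&\ \big(e_1,(1,1,a)\big),\quad a\text{ a subgradient of }h;\\
g_2:&\ \big((-1,0,w),e_1\big);\qquad g_3:\ \big((-1,-1,0),e_2\big);\\
g_4:&\ \big((0,1,w),(0,1,w')\big),\quad \big(e_2,(\pm1,1,0)\big).
\end{aligned}
\end{equation}

The variables $\tau_i$ turn the maximum into an average. This is needed in high dimension. If we confined $D$ by a separate term $\|D\|$ in the maximum, many equal singular values would create nearly stationary gains unrelated to $f$.

\begin{lemma}\label{lem:lift}
If $\kappa$ is a sufficiently small absolute constant, then for every $f\in\cF_d$:
\begin{enumerate}
\item $F(0)=0$, and $F(K)\ge\frac{\kappa^2}4f(\xi)\ge-1$ on $\cU$. For each $\xi\in\mathbb B$, the first inequality is an equality at some $K$ with $\|K\|\le2$.
\item If $K\in\cU$ and $F(K)\le4$, then $\|K\|\le130$.
\item If $K\in\cV$ and $\dist(0,\partial F(K))\le\epsilon$, with $\epsilon$ below an absolute constant, then $\xi$ is $\mathcal O(\epsilon)$-stationary for $f$.
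\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:sum}
\textstyle\sum_ig_i=h(\xi)-\kappa\xi^\tr c+\chi(c)+\Omega .
\end{equation}
Since $\kappa\xi\in\mathbb B$, we have $\chi(c)-\kappa\xi^\tr c\ge-\frac{\kappa^2}2\|\xi\|^2$, with equality at $c=\kappa\xi$. Also $\Omega\ge\max\{|\vartheta|,\|r\|,\|k'\|,\|D\|\}$. This gives the bound in 1). For equality, take $k=\kappa\xi$, set $\vartheta,r,k',D$ to zero, and choose the three $\tau_i$ to equalize the four $g_i$.

For 2), the sum \eqref{eq:sum} is within $1$ of $\dist(\xi,\mathbb B)+\chi(c)+\Omega$. Thus each of these three terms is at most $17$, and each $g_i$ lies in $[-13,4]$. It follows that all nine blocks of \eqref{eq:K} have norm at most $43$, so $\|K\|\le129$.

For 3), write a subgradient of norm at most $\epsilon$ as a convex combination of subgradients of the $g_i$, with weights $\lambda_i$. Its $\tau$-components are $\lambda_1-\lambda_2$, $\lambda_1-\lambda_3$, and $\lambda_4-\lambda_3$. Hence $\lambda_i=\frac14+\mathcal O(\epsilon)$. Its $k$-component is
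\[
\lambda_2(I-\kappa D)^{-\tr}(\nabla\chi(c)-\kappa\xi).
\]
Therefore $\|\nabla\chi(c)\|<1$, and $c=\nabla\chi(c)=\kappa\xi+\mathcal O(\epsilon)$. Its $\xi$-component is $\lambda_1a-\lambda_2\kappa c$ with $a\in\partial h(\xi)$. Consequently $\kappa^2g+n=\mathcal O(\epsilon)$ for some $g\in\partial f(\xi)$ and some subgradient $n$ of $\dist(\cdot,\mathbb B)$ at $\xi$. Outside $\mathbb B$ we would have $\|n\|=1$, which is impossible. So $\xi\in\mathbb B$ and $n\in\mathcal N(\xi)$.
\end{proof}

The next standard fact lets us work with uniform approximations.

\begin{lemma}\label{lem:perturb}
Let $J$ be $1$-weakly convex and $F$ be Lipschitz on a compact convex set, on which $J-F$ is within $\epsilon^2$ of a constant. Suppose the set contains the ball of radius $5\epsilon$ around $K$, and $\dist(0,\partial J(K))\le\epsilon$. Then some $K^\circ$ within $4\epsilon$ of $K$ satisfies $\dist(0,\partial F(K^\circ))\le8\epsilon$.
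\end{lemma}

\begin{proof}
Let $K^\circ$ minimize $F+\|\cdot-K\|_F^2$ over the set, and put $s=\|K^\circ-K\|_F$. Then
\[
s^2\le F(K)-F(K^\circ)\le2\epsilon^2+\epsilon s+s^2/2 .
\]
So $s\le4\epsilon$, the point $K^\circ$ is interior, and $2(K-K^\circ)\in\partial F(K^\circ)$.
\end{proof}

\subsection{From pieces to plants}

Our first realization result places each piece at its own frequency. It holds for any diagonal $0/1$ matrix $\Pi$ and any $\kappa\le1/3000$. FIR stands for finite impulse response.

\begin{lemma}[Frequency separation]\label{lem:static}
Fix types $\iota_1,\dots,\iota_N\in\{0,1\}$ and $\eta\in(0,1)$. There are a strictly causal scalar FIR filter $\psi$ with $\|\psi\|_\infty\le1$, and even trigonometric polynomials $0\le\omega_i\le1+\eta$, all of degree polynomial in $N$ and $\log(1/\eta)$, such that:
\begin{enumerate}
\item At every frequency, all but one of the $\omega_i$ are at most $\eta/N$. If $\iota_i=0$, there is a frequency at which $\psi=0$ and $|\omega_i-1|\le\eta/N$.
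\item Let $p_i,E_i,Y_i$ be real matrices of norm at most $2\gamma_0$. If $\iota_i=1$, suppose that only the first columns of $p_i$ and $Y_i$ are nonzero. With $\bP_{yu}=\kappa\psi\Pi$ and $\bE=\sum_i\omega_iE_i$, the two numbers
\[
\Big\|\sum_i\omega_i^2p_i+\bE\,\bS_K\sum_i\omega_iY_i\Big\|_\infty,\quad \max_i\|p_i+E_iS_K^{\iota_i}Y_i\|
\]
differ by at most $\eta$ whenever $K\in\cU$ and the second is at least $1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:static}. Let $n$ bound the degree of the $\omega_i$. Delaying each $\omega_i$ by $n+1$ steps makes all filters strictly causal and leaves the norm unchanged. Shift registers then realize the system as a \emph{core}
\begin{equation}\label{eq:core}
x_{t+1}=A_0x_t+B_0u_t+Vw_t,\qquad y_t=C_0x_t,
\end{equation}
with performance output $C_zx_t$. Here $A_0$ is nilpotent, and $C_0$ has full row rank because we include $y$ in the state. The data $(p_i,Y_i)$ enter only through the matrix $V$, which we call a \emph{channel}. Write $J_V^0$ for the closed-loop $\Hinf$ norm of \eqref{eq:core}.

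Approximation alone does not give an oracle lower bound, since a tiny error in an exact answer could reveal hidden pieces. The next lemma removes this leakage and also enforces Assumption~\ref{ass}.

\begin{lemma}[Exact interpolation]\label{lem:exact}
Fix a core, a bounded set $\mathcal W$ of channels with a common number of columns, integers $N,T$, and $\eta>0$. One can assign to each $V\in\mathcal W$ an admissible plant, with cost $J_V$ and a selection $G_V(K)\in\partial J_V(K)$, so that the following holds. For any $V_1,\dots,V_N\in\mathcal W$ and any stabilizing $K_1,\dots,K_T$ with $\max_iJ_{V_i}(K_t)>1$, there is an admissible plant whose cost $J$ satisfies:
\begin{enumerate}
\item $J(K_t)=\max_iJ_{V_i}(K_t)$, and $G_{V_i}(K_t)\in\partial J(K_t)$ for the first maximizing index $i$.
\item $J\ge(1-\eta)\max_iJ^0_{V_i}$ on $\cK$.
\end{enumerate}
All these plants have nilpotent $A$ and the stabilizing set of the core. Their open-loop matrices are as follows, for a fixed integer $M$ and up to padding with zeros.
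\begin{enumerate}\setcounter{enumi}{2}
\item $\bP_{yu}$ is that of the core evaluated at $z^M$. The matrix $\bP_{zu}$ is common to all the plants and is within $\eta$ of that of the core at $z^M$. The stacked matrix $[\bP_{zw};\bP_{yw}]$ is within $\eta$ of
\[
\big[f_1(z)\bP^{V_1}(z^M),\ \dots,\ f_N(z)\bP^{V_N}(z^M)\big].
\]
Here $\bP^V$ is the stacked matrix of the core with channel $V$, and the scalar filters satisfy $\sum_i|f_i|^2\le1$. The plant assigned to $V$ has the single channel $V$, with $|f_1|\equiv1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:exact}. The order of the quantifiers is essential: $J_V$ and $G_V$ are fixed before the other channels and the queries are known.

\subsection{Proof of Theorem~\ref{thm:universal}}\label{sec:proof}

It suffices to prove the version with an algorithm. Fix $\kappa$ small enough for Lemma~\ref{lem:lift}, and let $\eta>0$ be a small constant multiple of $\epsilon^2/(T+1)$.

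\emph{Step 1: the core.} Restrict $w,w'$ in \eqref{eq:pieces} to a finite net, so that finitely many pieces approximate $\max\{g_2,g_3,g_4\}$ within $\eta$ on $\cU$. They satisfy $|b|\le\frac12$ and $\|v\|,\|y\|\le\sqrt2$. Thus $\gamma_0+b+v^\tr S_K^\iota y$ is positive on $\cU$. It equals $\|p+ES^\iota_KY\|$ with $p=(\gamma_0+b)e_1$, $E=e_1v^\tr$, and $Y=y$.

Add two indices of type $0$, one with $E=e_1e_1^\tr$ and one with $E=I$. Apply Lemma~\ref{lem:static} and form the core. It does not depend on $f$. We use three kinds of channels, setting all unspecified $(p_i,Y_i)$ to zero.
\begin{itemize}
\item $V_g$ carries all the pieces just chosen.
\item For $\ell(\xi)=b+a^\tr\xi$ with $|b|,\|a\|\le2$, the channel $V_\ell$ carries $p=(\gamma_0+b)e_1$ and $Y=(1,1,a)$ at the added index with $E=e_1e_1^\tr$.
\item $V_\infty$ adds $10w$ to the state coordinates $y$.
\end{itemize}
On $\cU$, the first two costs $J^0_V$ are within $2\eta$ of
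\[
\gamma_0+\max\{g_2,g_3,g_4\}\quad\text{and}\quad\gamma_0+\tau_1+\tau_2+\ell(\xi),
\]
respectively. The third is $10\|\bE\bS_K\|_\infty$. At the frequency belonging to the index with $E=I$, we have $\bS_K=K$ and $\bE=I+\mathcal O(\eta)$. Hence
\begin{equation}\label{eq:Vinf}
J^0_{V_\infty}\ge9.9\|K\|\ \text{ on }\cK,\qquad J^0_{V_\infty}\le40\|K\|\ \text{ on }\cU .
\end{equation}

Fix an $\eta$-net of $\{\|\xi\|\le1500\}$, and apply Lemma~\ref{lem:exact} with $N$ equal to $T+2$ plus the size of this net. By part 3) of that lemma, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:Vl}
|J_{V_\ell}(K)-\gamma_0-\tau_1-\tau_2-\ell(\xi)|\le C_1\eta\quad\text{on }\cU .
\end{equation}

\emph{Step 2: the simulation.} The algorithm $\mathcal A'$ runs $\mathcal A$. When $\mathcal A$ queries $K_t$, it queries $f$ at $\xi_t=\xi(K_t)$ if $K_t\in\cU$, and at $\xi_t=0$ otherwise. The answer gives a supporting affine function of $h$ at $\xi_t$. Let $\ell_t$ be this function minus $3tC_1\eta$. Its coefficients satisfy $|b|,\|a\|\le2$.

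If $K_t$ does not stabilize the core, $\mathcal A'$ reports this to $\mathcal A$. Otherwise it returns the largest value $J_V(K_t)$ over
\[
V_g,\ V_\infty,\ V_{\ell_1},\ \dots,\ V_{\ell_t},
\]
together with $G_V(K_t)$ for the first maximizer. This value exceeds $1$.

After $T$ queries, append to the list the channels of supporting affine functions of $h$ at the net points, each lowered by $3(T+1)C_1\eta$. These are used only to build the plant, and $\mathcal A'$ does not query them. Let $J$ be the cost that Lemma~\ref{lem:exact} gives for the complete list and the stabilizing queries.

\emph{Step 3: the answers are exact.} We show that no channel $V_\ell$ appended after time $t$ is maximal at $K_t$. If $K_t\in\cU$, then $\ell(\xi_t)\le\ell_t(\xi_t)-3C_1\eta$, and the claim follows from \eqref{eq:Vl}.

If $K_t\in\cK\setminus\cU$, put $u=\|\bP_{zu}\bS_{K_t}\|_\infty$, using the common matrix $\bP_{zu}$ of Lemma~\ref{lem:exact}. As in \eqref{eq:Vinf}, $u\ge0.99\|K_t\|\ge1485$. Part 3) of that lemma gives
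\[
J_{V_\ell}(K_t)\le\gamma_0+3+3u<9.9u-1\le J_{V_\infty}(K_t).
\]
By part 1) of the lemma, every answer in Step 2 is therefore an exact oracle answer for $J$.

\emph{Step 4: properties of the plant.} Lemma~\ref{lem:static}, part 1), and Lemma~\ref{lem:exact}, part 3), bound the open-loop matrices by absolute constants. Lemma~\ref{lem:basic} then gives the Lipschitz and weak convexity bounds, for $\kappa$ small enough.

The maximum of all the affine functions in the list is within $\mathcal O((T+1)\eta)$ of $h$ on $\{\|\xi\|\le1500\}$. Parts 2) and 3) of Lemma~\ref{lem:exact} thus give
\begin{equation}\label{eq:approx}
\big|J-\max\{\gamma_0+F,\ J^0_{V_\infty}\}\big|\le\epsilon^2\quad\text{on }\cU,
\end{equation}
and $J(K)\ge9\|K\|$ on $\cK$. So $J(K)\le J(0)+3$ implies $K\in\cU$ and $F(K)\le4$. Lemma~\ref{lem:lift} then yields $\|K\|\le130$, which completes 1).

On $\cV$ we have $J^0_{V_\infty}\le6000$, so \eqref{eq:approx} becomes $|J-\gamma_0-F|\le\epsilon^2$. Statement 2) now follows from Lemma~\ref{lem:lift}, part 1). Statement 3) follows from Lemma~\ref{lem:perturb} and Lemma~\ref{lem:lift}, part 3). \hfill$\square$

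\section{The Complexity of Finding Stationary Gains}\label{sec:complexity}

\subsection{Optimality of the subgradient method}

The subgradient method is
\begin{equation}\label{eq:sgm}
K_{t+1}=K_t-\alpha G_t,\qquad G_t\in\partial J(K_t).
\end{equation}

\begin{theorem}[Oracle complexity]\label{thm:oracle}
There is an absolute constant $c_\star>0$ such that the following holds whenever $0<\Delta\le L^2/m$ and $0<\epsilon\le\sqrt{c_\star m\Delta}$.
\begin{enumerate}
\item On every instance in $\mathcal P(L,m,\Delta)$, method \eqref{eq:sgm} with $\alpha=\epsilon^2/(8mL^2)$ reaches an $\epsilon$-solution within $64mL^2\Delta/\epsilon^4$ steps. All iterates up to that time are stabilizing.
\item For every deterministic algorithm, there are an instance in $\mathcal P(L,m,\Delta)$ with $K_0=0$ and an exact first-order oracle for which none of the first $c_\star mL^2\Delta/\epsilon^4$ queries is an $\epsilon$-solution.
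\end{enumerate}
\end{theorem}

For the lower bound we need a counterpart of the result of \cite{lipan} for the class $\cF_d$ on the ball. We include a short proof.

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_1>0$ with the following property. If $0<\Delta\le1$ and $0<\epsilon_1^2\le c_1\Delta$, there is a dimension $d$ such that every deterministic algorithm fails on some $f\in\cF_d$ with $\inf f\ge-\Delta$. That is, for some oracle, none of its first $c_1\Delta/\epsilon_1^4$ queries is within $\epsilon_1$ of an $\epsilon_1$-stationary point.
\end{lemma}

\begin{proof}
Put $\sigma=10\epsilon_1$, $\delta=2^{14}\sigma^4$, and $n=4\lfloor\Delta/(32\delta)\rfloor$. For small $c_1$ we have $\sigma\le1/32$, $n\ge\sigma^{-2}$, and $n\delta\le\Delta/8$. For $s\in\RR^n$, with the convention $s_{n+1}=0$, define
\begin{align*}
\phi_j(s)&=-(j-1)\delta-s_j+2\textstyle\sum_{i<j}s_i^2,\quad 1\le j\le n+1,\\
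\bar f(s)&=\max_j\phi_j(s)+\|\min(s,0)\|^2-\tfrac12\|s\|^2 .
\end{align*}
This function is $1$-weakly convex, $\bar f(0)=0$, and $\bar f(s)\ge\frac32\|s\|^2-n\delta$. Its subgradients are
\[
g_i=-p_i+(4P_i-1)s_i+2\min(s_i,0),\quad P_i=\textstyle\sum_{j>i}p_j,
\]
where $p$ is a probability vector on the maximizing indices.

\emph{Claim: if $\sum_{i>n/2}s_i^2\le\sigma^2$, then $\|g\|>\sigma$.} Some $j\in(n/2,3n/4]$ has $|s_j|\le2\sigma/\sqrt n\le2\sigma^2$. Hence $\phi_j-\phi_{n+1}\ge n\delta/4-4\sigma^2>0$, and $p_{n+1}=0$.

Suppose $\|g\|\le\sigma$. The indices $i\le n$ with $P_i\le1/8$ form a final segment of $p$-mass greater than $1/8$. On this segment $|g_i|\ge p_i+|s_i|/2$. Summing over it gives
\[
\textstyle\sum p_i^2\le\sigma^2,\qquad\sum s_i^2\le4\sigma^2,\qquad\sum p_i|s_i|\le\sigma^2/2 .
\]
Let $I$ consist of the indices in the segment with $p_i>0$ and $|s_i|\le8\sigma^2$. Its mass is at least $1/16$, so $|I|\ge1/(256\sigma^2)\ge4$. The smallest and largest elements $j<j'$ of $I$ satisfy $\phi_j=\phi_{j'}$. Therefore
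\[
\frac{\delta}{512\sigma^2}\le(j'-j)\delta=s_j-s_{j'}+2\sum_{j\le i<j'}s_i^2\le24\sigma^2 .
\]
This contradicts the choice of $\delta$ and proves the claim.

Let $d=2n$ and $f(\xi)=\bar f(U^\tr\xi)/5$, where $U$ has orthonormal columns $u_1,\dots,u_n$. Then $f\in\cF_d$ and $\inf f\ge-\Delta$. If $s$ is supported on the first $t-1$ coordinates, every maximizing index is at most $t$. So $g$ is supported on the first $t$ coordinates.

For $t\le n/2$, choose $u_t$ after the query $\xi_t$, orthogonal to $\xi_1,\dots,\xi_t$ and to the earlier columns. Choose the remaining columns orthogonal to all these queries. The answer at time $t$ depends only on $u_1,\dots,u_t$, so this procedure is consistent. The last $n/2$ coordinates of every $U^\tr\xi_t$ vanish.

Suppose $\xi$ is $\epsilon_1$-stationary and within $\epsilon_1$ of some $\xi_t$, and put $s=U^\tr\xi$. Then $\|Ug/5+\theta\xi\|\le\epsilon_1$ for some $g\in\partial\bar f(s)$ and $\theta\ge0$, where $\theta=0$ unless $\|\xi\|=1$. Weak convexity gives $g^\tr s\ge\|s\|^2-n\delta$. If $\|s\|\ge\frac12$, taking the inner product with $\xi$ yields $\epsilon_1\ge1/40$, which is false.

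Thus $\|s\|<\frac12$. The component orthogonal to the range of $U$ now gives $\theta\le2\epsilon_1$. Hence $\|g\|\le10\epsilon_1=\sigma$, contrary to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Scaling $B_w$ and $C$ rescales the values and the argument of $J$ independently. Both statements are invariant under these operations, so we may prescribe $L$ and $m$.

For 1), we take $L=m=1$ and combine the envelope argument of \cite{davis} with an induction on feasibility. Define
\[
e(K)=\min_{K'\in\cK}\ J(K')+\|K'-K\|_F^2 .
\]
Suppose $J(K_t)\le J(K_0)+1$. By compactness of $\cK_\nu$ and the Lipschitz bound along segments, the open ball of radius $2$ around $K_t$ lies in $\cK_\nu$. Let $\hat K$ attain $e(K_t)$, and put $s=\|\hat K-K_t\|_F$. Then $s^2\le J(K_t)-J^\star\le2$, so $\hat K$ is in this ball. It follows that
\[
J(K_t)\le e(K_t)+\tfrac14,\qquad \langle G_t,K_t-\hat K\rangle\ge s^2/2 .
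\]
Since $2(K_t-\hat K)\in\partial J(\hat K)$, either $K_t$ is an $\epsilon$-solution or $s>\epsilon/2$. In the second case,
\[
e(K_{t+1})\le e(K_t)-\alpha s^2+\alpha^2\le e(K_t)-\epsilon^4/64 .
\]
Inductively $e(K_t)\le J(K_0)$, so $J(K_{t+1})\le J(K_0)+\frac14+\alpha$, and the hypothesis persists. As $e\ge J^\star$, there are at most $64\Delta/\epsilon^4$ such steps.

For 2), we take $L=C_\star$ and $m=C_\star^2$, so that $L^2/m=1$. Let $\epsilon_1=C_\star\epsilon$, and take $d$ and the horizon from Lemma~\ref{lem:hard}. Given $\mathcal A$, let $\mathcal A'$ be the algorithm of Theorem~\ref{thm:universal}, and let $f$ be a function on which $\mathcal A'$ fails.

For small $c_\star$, parts 1) and 2) of Theorem~\ref{thm:universal} put the resulting plant in $\mathcal P(L,m,\Delta)$. Suppose a query $K_t$ were an $\epsilon$-solution. Then $K_t\in\cV$, and the associated $\hat K$ lies in $\cK_{J(0)+3}$. By part 3), $\xi_t=\xi(K_t)$ would be within $5\epsilon\le\epsilon_1$ of an $\epsilon_1$-stationary point of $f$. This is a contradiction.
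\end{proof}

\subsection{Hardness with a known model}

An oracle bound leaves open whether an algorithm that reads the plant can run in time polynomial in $\log(1/\epsilon)$. We rule this out under a standard complexity assumption.

\begin{theorem}[CLS-hardness]\label{thm:cls}
The following search problem is CLS-hard. The input is a rational admissible plant with nilpotent $A$ and a rational $\epsilon>0$, both written in binary. The output is a gain $K$ with $J(K)\le J(0)+1$ that lies within $\epsilon$ of some $\hat K$ with $\dist(0,\partial J(\hat K))\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:cls}. A solution always exists, since one can round a global minimizer. Yet a polynomial-time algorithm for finding one would solve every problem in $\mathrm{PPAD}\cap\mathrm{PLS}$ in polynomial time.

\begin{remark}[Scope]
The hard instances in Theorem~\ref{thm:oracle} are open-loop stable. After normalization, their initial cost and open-loop $\Hinf$ norms are bounded by absolute constants. However, their gain dimension and state dimension grow as $\epsilon\to0$, and $Q$, $R$, and $B_wB_w^\tr$ have very small eigenvalues. The theorem does not exclude faster rates in fixed dimension or for uniformly well-conditioned state-space data. It makes no claim about randomized algorithms. \hfill$\square$
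\end{remark}

\section{Conclusion}\label{sec:conclusion}

Static output-feedback $\Hinf$ optimization contains weakly convex optimization on a ball, with only a constant-factor loss. Consequently, the rate found in \cite{wlz} is the exact deterministic complexity in terms of the Lipschitz constant, the weak convexity constant, and the initial gap. Knowing the model does not give a polynomial-time algorithm unless all of CLS is tractable. Any better guarantee must depend on further information about the plant or use a different computational model.

\appendices

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

Let $q=2N+2$ and $\theta_i=(2i-1+\iota_i)\pi/q$. The $2N$ nodes $\pm\theta_i$ are at least $\pi/q$ apart on the circle. Define
\begin{align*}
\psi(z)&=z^{-q}(1+z^{-q})^2/4,\\
\omega_i(e^{j\theta})&=\cos^{2n}\tfrac{\theta-\theta_i}2+\cos^{2n}\tfrac{\theta+\theta_i}2 .
\end{align*}
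At a node of type $0$, the filter $\psi$ has a double zero. At a node of type $1$, it equals $1$.

Fix $\theta$, and let $t$ be its offset from the nearest node, which belongs to some index $i$. Since $\cos(t/2)\le e^{-t^2/8}$ for $|t|\le\pi$, each bump centered at another node is at most $\exp(-n\pi^2/(16q^2))$. Take $n$ to be a large constant multiple of $q^2\log(2N/\eta)$. Then 1) holds. Moreover, for $K\in\cU$, the transfer matrix in 2) is within $\eta$ of
\begin{equation}\label{eq:bump}
\cos^{4n}(t/2)\,\big(p_i+E_i\bS_K(e^{j\theta})Y_i\big).
\end{equation}

Put $v_i=\|p_i+E_iS^{\iota_i}_KY_i\|$. At $t=0$, the norm of \eqref{eq:bump} is $v_i$. If $\iota_i=0$, then $\bS_K(e^{j\theta})=K+\mathcal O(q^2t^2)$. If $\iota_i=1$, the matrix in parentheses has a single nonzero column. Its squared norm is then an even smooth function of $qt$ with bounded second derivative. In both cases, the norm of \eqref{eq:bump} is at most
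\[
e^{-nt^2/2}\,(1+\mathcal O(q^2t^2))\max\{1,v_i\}\le\max\{1,v_i\}.
\]
Taking the supremum over $\theta$ proves 2). \hfill$\square$

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

We feed the channels with noise sources whose spectral densities sum to at most one. At the peak frequency of each query, the densities of all but one channel will vanish. The main difficulty is that Assumption~\ref{ass} requires noise and cost on every state of these sources.

\emph{Step 1: spectral densities of bounded degree.} Put $M=4N$. Let $I_i$ be the image under the cosine of the arc
\[
[(4i-3)\pi/M,\ (4i-1)\pi/M],\qquad i=1,\dots,N .
\]
The intervals $I_i$ are disjoint, and $z^M$ covers the unit circle as $z$ traverses any one arc.

Let $Z_i\subset I_i$ be finite sets with at most $T$ points in total. We construct polynomials $\varphi_i$ such that, on $[-1,1]$,
\begin{equation}\label{eq:partition}
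\begin{gathered}
\varphi_i\ge0,\qquad\textstyle\sum_i\varphi_i\le1,\\
\varphi_i\ge(1-\eta)^2\text{ on }I_i,\qquad\varphi_i=1\text{ on }Z_i .
\end{gathered}
\end{equation}
Their degrees will be bounded in terms of $N,T,\eta$ only.

Let $\rho_i(s)$ be the product of $(s-s')^2$ over $s'\in\bigcup_{l\ne i}Z_l$. Then $\rho_i\le4^T$. Also, $\rho_i(s)$ has a positive lower bound, independent of the sets $Z_l$, whenever $I_i$ is an interval nearest to $s$.

By the Weierstrass theorem, fix polynomials $\pi_i$, positive on $[-1,1]$, with $\pi_l/\pi_i$ sufficiently small on $I_i$ for $l\ne i$. Then $\Lambda=\sum_i\rho_i\pi_i$ satisfies $\rho_i\pi_i/\Lambda\ge1-\eta$ on $I_i$. After scaling the $\pi_i$, we have $\Lambda_0\le\Lambda\le1$ with $\Lambda_0>0$. All these choices are independent of the $Z_l$. Define
\[
\varphi_i=\frac{\rho_i\pi_i}{\Lambda}\Big[1-(1-\Lambda)^{n_1}\prod_{s'\in\bigcup_lZ_l}\Big(1-\frac{\Lambda}{\Lambda(s')}\Big)^2\Big],
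\]
where $(1-\Lambda_0)^{n_1}\Lambda_0^{-2T}\le\eta$. The bracket is a polynomial in $\Lambda$ with zero constant term, so $\varphi_i$ is a polynomial. The bracket lies in $[1-\eta,1]$ and equals $1$ on every $Z_l$. This proves \eqref{eq:partition}.

Let $n-1$ be the resulting degree bound. By the Fej\'er--Riesz theorem, every polynomial $0\le\varphi\le1$ of degree at most $n-1$ can be written as
\[
\varphi(\cos\theta)=|f(e^{j\theta})|^2,\qquad f(z)=\textstyle\sum_{l=1}^nf_lz^{-l},
\]
with real coefficients $|f_l|\le1$.

\emph{Step 2: a nondegenerate source.} For small $\varrho>0$, we build a system with nilpotent state matrix $A_f$, noise covariance $W_f\succ0$, state weight $\varrho I$, and scalar output $c_f^\tr x_f$. For $|z|=1$ and $0<\lambda\le1$, the matrix
\[
H_f=(zI-A_f)^\her W_f^{-1}(zI-A_f)-\lambda\varrho I
\]
will be positive definite and satisfy
\begin{equation}\label{eq:source}
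c_f^\tr H_f^{-1}c_f=a(\lambda)+b(\lambda)|f(z)|^2 .
\end{equation}
The functions $a\ge0$ and $b>0$ will not depend on $f$.

Any set of distinct real numbers is the spectrum of a symmetric tridiagonal matrix with nonzero off-diagonal entries \cite{deboor}. For $1\le l\le r\le n$, choose such a matrix $H_{lr}$ of size $l$ with spectrum $\{1,\dots,l-1,r\}$. Factor it as
\[
H_{lr}=(I-A_{lr})^\tr D_{lr}(I-A_{lr}),
\]
where $A_{lr}$ is supported on the subdiagonal and $D_{lr}\succ0$ is diagonal.

The source has a head state $v_{t+1}=w_t$ with unit noise. For each $(l,r)$ it has a chain $x_{t+1}=A_{lr}x_t+e_1v_t$ with additional noise of covariance $\varrho D_{lr}^{-1}$. It also has a copy $x'$ of each chain that is not driven by $v$.

Drop the indices on $A_{lr},D_{lr},H_{lr}$, put $\mu=\lambda\varrho^2$, and substitute $x_i=z^{-i}\tilde x_i$. The contribution of one driven chain to the quadratic form of $H_f$ becomes
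\begin{align*}
&\varrho^{-1}\big(\|D^{1/2}((I-A)\tilde x-e_1v)\|^2-\mu\|\tilde x\|^2\big)\\
&=\varrho^{-1}\hat x^\her(H-\mu I)\hat x\\
&\quad+\varrho^{-1}\big(D_{11}-D_{11}^2[(H-\mu I)^{-1}]_{11}\big)|v|^2,
\end{align*}
where $\hat x=\tilde x-D_{11}(H-\mu I)^{-1}e_1v$. The last coefficient vanishes at $\mu=0$, so it tends to zero with $\varrho$. The last state of the chain is
\[
x_l=z^{-l}\big(\hat x_l+\beta_{lr}(\mu)v\big),\quad \beta_{lr}(\mu)=D_{11}[(H-\mu I)^{-1}]_{l1}.
\]
By Cramer's rule, $\beta_{lr}(\mu)$ is a nonzero constant divided by $(r-\mu)\prod_{i<l}(i-\mu)$. Partial fractions therefore give real constants $c_{lr}$ such that, for every $l$,
\[
\sum_{r=l}^nc_{lr}\beta_{lr}(\mu)=\beta(\mu):=\prod_{i=1}^n(1-\mu/i)^{-1}.
\]
Thus delays of all lengths can be given the same dependence on $\lambda$. Define the output as
\[
c_f^\tr x_f=\sum_{l\le r}c_{lr}\Big(f_l\,x_l^{(lr)}+\sqrt{1-f_l^2}\;x_l'^{(lr)}\Big).
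\]

In the variables $v$, $\hat x$, and the rephased $x'$, the form is block diagonal. The coefficient $\pi(\lambda)$ of $|v|^2$ is independent of $z$ and $f$, and it tends to $1$ uniformly as $\varrho\to0$. Hence $H_f\succ0$, and \eqref{eq:source} holds with
\[
a=\varrho\sum_{l\le r}c_{lr}^2[(H_{lr}-\mu I)^{-1}]_{ll},\qquad b=\beta(\mu)^2/\pi(\lambda).
\]
Since $\beta(0)=1$, the transfer function from the head noise to the output is exactly $z^{-1}f(z)$. The effects of the other noises, and the weighted states $\sqrt\varrho\,x_f$, tend to zero with $\varrho$, uniformly in $f$.

\emph{Step 3: the plant.} Replace every unit delay of the core by $M$ delays:
\[
x^1_{t+1}=A_0x^M_t+B_0u_t+\text{(source terms)},\qquad x^{i+1}_{t+1}=x^i_t .
\]
Use $C_0x^M$ as the measurement and $C_zx^M$ as the performance output. Add noise of covariance $\varrho I$ and the weight $\varrho I$ on all these states, and put $R=\varrho I$.

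Let $\bar v=N\sup_{V\in\mathcal W}\|V\|^2$. Drive each column of $V_i$ by its own source with density $\varphi_i$. Drive each column of $(\bar vI-\sum_iV_iV_i^\tr)^{1/2}$ by its own source with $f=0$. The plant assigned to a single $V$ is built in the same way, with $\varphi\equiv1$ and the same $n,\varrho,\bar v$.

These plants are admissible, have nilpotent state matrices, and have the stabilizing set of the core. For small $\varrho$, chosen independently of the channels and the sets $Z_i$, they satisfy 3). The block from the head noises of channel $i$ to $C_zx^M$ is exactly the closed loop of the core at $z^M$, multiplied by a filter of squared modulus $\varphi_i$. So \eqref{eq:partition} gives 2).

Let $A_K$ and $Q_K$ be the closed-loop matrix and closed-loop state weight of the delayed core. Let $C_f$ map all source states into its dynamics, and let $H_f$ now denote the direct sum over all sources. The amplification at $z$ is less than $\lambda^{-1/2}$ exactly when the form
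\[
\varrho^{-1}\|(zI-A_K)x-C_fx_f\|^2+x_f^\her H_fx_f-\lambda x^\her Q_Kx
\]
is positive definite. For $\lambda\le1$, minimizing over $x_f$ turns this condition into
\begin{equation}\label{eq:test}
\lambda\,Q_K^{1/2}(zI-A_K)^{-1}W(zI-A_K)^{-\her}Q_K^{1/2}\prec I .
\end{equation}
By \eqref{eq:source}, $W=\varrho I+C_fH_f^{-1}C_f^\tr$ equals $\varrho I$ plus the matrix
\[
a(\lambda)\bar vI+b(\lambda)\textstyle\sum_i\varphi_i(\cos\theta)V_iV_i^\tr
\]
in the first diagonal block, where $z=e^{j\theta}$. We draw three conclusions, each concerning amplifications larger than $1$.

(i) For a single channel, the amplification depends only on $z^M$. Indeed, $W$ and $Q_K$ are block diagonal, and the substitution $x^i=z^{M-i}\tilde x^i$ removes all other dependence on $z$.

(ii) Condition \eqref{eq:test} is linear and monotone in $W$. So the amplification of the full plant is at most the largest amplification of the single-channel plants.

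(iii) At a frequency where $\varphi_i=1$, the amplification of the full plant equals that of the plant assigned to $V_i$, as a function of $K$.

\emph{Step 4: interpolation.} For each $V$ and $K$, fix a peak frequency and top singular vectors of the plant assigned to $V$. Let $G_V(K)$ be the gradient at $K$ of the corresponding smooth function $\mathrm{Re}(v^\her\bT_K(z)w)$. This function is a lower bound on the amplification at that frequency, with equality at $K$.

For each $t$, let $i$ be the first maximizing index at $K_t$. By (i), the chosen peak can be moved to a point $e^{j\theta_t}$ of the $i$th arc. Put $\cos\theta_t$ in $Z_i$, and build the plant with the resulting polynomials $\varphi_i$.

By (ii) and (iii), $J(K_t)=J_{V_i}(K_t)$. By (iii), the smooth function defining $G_{V_i}(K_t)$ is a lower bound on $J$ near $K_t$, with equality at $K_t$. Hence $G_{V_i}(K_t)\in\partial J(K_t)$, which proves 1). \hfill$\square$

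\section{Proof of Theorem~\ref{thm:cls}}\label{app:cls}

We use the following result \cite{qp}. Given a rational quadratic polynomial on a unit box and a tolerance in binary, finding an approximate Karush--Kuhn--Tucker (KKT) point is CLS-complete. After rescaling, the polynomial $f$ satisfies $f(0)=0$, $\|\nabla f(0)\|\le1$, and $\|\nabla^2f\|\le1$, and the box is $X=[0,1/d]^d$.

In this proof, $\mathcal O(\cdot)$ hides polynomials in $d$. We take $\kappa$ to be a sufficiently small negative power of two, of polynomial bit length, and put $\epsilon=\kappa^4$.

\emph{The instance.} Use gains and a loop matrix of the form
\[
K=\begin{bmatrix}\tau&\xi^\tr\\k&D\end{bmatrix},\qquad\Pi=\mathrm{diag}(0,I_d).
\]
Put $c=(I-\kappa D)^{-1}k$ and $a=100-\tau-\kappa\xi^\tr c$. Define
\begin{align*}
\pi(\xi)&=\max_i\max\{0,-\xi_i,\xi_i-1/d\},\\
q(\xi)&=10^4\|\xi\|^2+f(\xi)+1 .
\end{align*}
The quadratic $q$ is positive, so it is the squared norm of an affine map. Let $F=\max\{F_1,F_2,F_3\}$, where
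\begin{gather*}
F_1=\sqrt{(100+\tau+\pi(\xi))^2+\kappa^2q(\xi)},\\
F_2=\sqrt{a^2+\|c\|^2},\qquad F_3=10\|K\|.
\end{gather*}

On $\{\|K\|\le20\}$, all three have the form required by Lemma~\ref{lem:static}:
\begin{itemize}
\item $F_1$ is a maximum of $2d+1$ terms of type $0$ with $E=e_1e_1^\tr$;
\item $F_2$ has type $1$, with $(p,E,Y)=(-100e_1,I,e_1)$;
\item $F_3$ has type $0$, with $(p,E,Y)=(0,I,10I)$.
\end{itemize}
Apply that lemma with accuracy much smaller than $\epsilon^2$. Keep the rational filter $\kappa\psi$, round the other filter coefficients to polynomially many bits, and form the core \eqref{eq:core}. Set
\[
B_w=[V,\ \varrho I],\qquad Q=C_z^\tr C_z+\varrho^2I,\qquad R=\varrho^2I .
\]
The resolvent of the shift-register realization has norm polynomial in its size. A rational $\varrho$ of polynomial bit length therefore makes the perturbation negligible.

This constructs, in polynomial time, an admissible plant with $|J-F|\le\epsilon^2$ on $\{\|K\|\le20\}$. By Lemma~\ref{lem:basic}, $J$ is $1$-weakly convex there. At the node of $F_3$ we have $\bS_K=K$, which gives $J(K)\ge9\|K\|-1$ on $\cK$.

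\emph{Decoding.} Any solution has norm at most $12$. By Lemma~\ref{lem:perturb}, it is within $5\epsilon$ of a gain $K$ at which $F$ has a subgradient $G$ with $\|G\|_F\le8\epsilon$. Write $G=\sum_i\lambda_iG_i$ as a convex combination of subgradients of the active $F_i$.

The function $F$ is $\mathcal O(\kappa)$-weakly convex, so comparison with $F(0)$ gives $F(K)\le100+\mathcal O(\kappa)$. The resulting bounds on $F_1$ and $F_2$ imply
\[
|\tau|+\pi(\xi)=\mathcal O(\kappa),\quad a=100+\mathcal O(\kappa),\quad\|c\|^2=\mathcal O(\kappa).
\]
In particular, $F_1$ and $F_2$ both equal $100+\mathcal O(\kappa)$.

Let $K^\flat$ be obtained from $K$ by replacing $(k,D)$ with $(c,0)$. Then $F_3(K^\flat)\le30$. Along the segment from $K$ to $K^\flat$, the quantities $\tau,\xi,c$ are constant, and hence so are $F_1$ and $F_2$. If $\lambda_3>0$, convexity of $F_3$ gives
\[
\langle G,K-K^\flat\rangle\ge\lambda_3(F_3(K)-30)\ge69\lambda_3 .
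\]
So $\lambda_3=\mathcal O(\epsilon)$.

Put $u=100+\tau+\pi(\xi)$. The $\tau$-component of $G$ gives $\lambda_1u/F_1=\lambda_2a/F_2+\mathcal O(\epsilon)$, so both sides are at least $1/3$. The $k$-component gives $c=\kappa a\xi+\mathcal O(\epsilon)$. The $\xi$-component then gives, for some $n\in\partial\pi(\xi)$,
\[
n+\frac{\kappa^2\nabla q(\xi)}{2u}-\kappa^2a\xi=\mathcal O(\epsilon).
\]
Substituting $q$ and the estimates for $u$ and $a$, we obtain
\[
n+\kappa^2\nabla f(\xi)/200=\mathcal O(\kappa^3).
\]

Outside $X$, every subgradient of $\pi$ has norm at least $1/\sqrt d$. Hence $\xi\in X$, the vector $n$ is normal to $X$, and $\xi$ is an $\mathcal O(\kappa)$-KKT point.

The corresponding block of the returned gain is within $5\epsilon$ of $\xi$. Move each of its coordinates that lies within $5\epsilon$ of $0$ or $1/d$ to that endpoint. The resulting rational point lies in $X$, is within $\mathcal O(\epsilon)$ of $\xi$, and lies on every face containing $\xi$. It is therefore also an $\mathcal O(\kappa)$-KKT point, which meets the prescribed tolerance for small enough $\kappa$. \hfill$\square$

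\end{document}
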